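# Sharp Truncation Levels and Arbitrary Mean Dynamics for Constrained Emphatic Temporal-difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constrained emphatic temporal-difference learning, ETD(λ), with truncated increments. Yu [17] proved that its iterates approach any given neighborhood of the ETD solution once the truncation level $K$ is large enough. She extended this to singular problems for truncations that keep the direction of the increment. We determine how far these two restrictions can be relaxed.

Let $H=1/(1-\gamma)$ be the horizon, $\bar\rho>1/\gamma$ a bound on the importance ratios, and $c$ the margin of negative definiteness of the ETD matrix. Up to constant factors inside and outside the power, the worst-case level needed for accuracy $\delta$ is $(H/(c\delta))^{\nu}$, where $\nu=\ln(\gamma\bar\rho)/\ln(1/\gamma)$. Above a level of order $(H/c)^\nu$ the iterates converge to a point. Below it, the mean ODE can be exactly any prescribed polynomial system.

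For singular problems and componentwise truncation, no level is large enough: a single problem can reproduce a prescribed polynomial system, in suitable coordinates, at every large $K$. In a 17-state example the iterates almost surely fail to converge for every $K\ge2$. Finally, among truncations obtained by rescaling one function, Yu's condition on directions is necessary.

**Keywords:** temporal-difference methods; importance sampling; clipping; stochastic approximation; lower bounds

## 1 Introduction

We consider the evaluation of a target policy in a finite Markov decision process (MDP), using linear function approximation and data from a different behavior policy. The ETD(λ) algorithm of Sutton, Mahmood, and White [14] makes the expected update stable in this setting, and it converges almost surely for stepsizes of order $1/t$ [16, 9]. Its traces are typically unbounded, however, so one update can undo a long period of learning.

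A simple remedy is to truncate each increment at a level $K$. Componentwise truncation was used in the experiments of [10, 18]. Yu [17] analyzed this algorithm, with the iterates constrained to a ball, for constant and slowly diminishing stepsizes. Her Theorems 3.3–3.4 provide, for each $\delta>0$, a level $K_\delta$ beyond which the iterates concentrate within $\delta$ of the ETD solution. Her Section 5.1 extends this to a singular ETD matrix, provided that truncation does not turn the increment. The analysis does not estimate $K_\delta$ or describe smaller levels, and for singular problems it does not cover componentwise truncation. The companion note [18] cautions that the algorithm need not converge, but reports no such failure in its experiments, including a singular one.

Much of the later work on the variance of ETD changes the trace instead. It shortens the trace's memory [5, 20], restarts it [4], or clips the importance ratios [6]. For truncated increments, the closest results we know are the lower bounds on the bias of clipped stochastic gradient descent in [7], and the analysis of TD with a growing clipping radius in [3]. Untruncated TD with dependent features is studied in [15]. To our knowledge, the size of $K_\delta$ has not been determined, and the possible limiting dynamics have not been characterized.

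This paper addresses both matters. Informally, our results are the following.

1. The worst-case value of $K_\delta$ is $(H/(c\delta))^\nu$, up to constants (Theorems 3.1 and 3.3). For $\gamma=0.99$ and $\bar\rho=2$, the exponent $\nu$ is about 68. As a function of the horizon, the level grows like $\bar\rho^{\,(1+o(1))H\ln H}$.
2. Above a level of order $(H/c)^\nu$, the mean ODE is a contraction. Below a level of the same order, it can be any polynomial system, even when the true value function is zero (Theorem 3.2).
3. For singular problems, componentwise truncation can produce any polynomial system on the set of ETD solutions. This persists as $K\to\infty$, when the fraction of truncated steps tends to zero (Theorem 3.4). The direction condition of [17] cannot be weakened (Theorem 3.5).
4. In both regimes there are problems on which the iterates converge with probability zero, for every diminishing stepsize sequence allowed in [17] (Theorem 3.6).

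The upper bound splits the trace into a recent part and an old part, as is done in [16, 17, 20, 4]. The examples use two classical devices. Noise turns a saturating nonlinearity into a smooth one, which is known as dithering [19], and polynomials are sums of ridge functions [12]. Our task is to arrange these so that the mean ODE is exact for a whole range of levels at once, while all other TD updates cancel. Results saying that a class of systems contains arbitrary dynamics go back at least to Smale [13]; see [1] for an example in learning.

Section 2 gives the background and Section 3 states the results. Section 4 contains the proofs, and Section 5 discusses their scope and some open issues.

## 2 Preliminaries

### 2.1 Off-policy Evaluation with ETD(λ)

A *problem* consists of:

- a finite MDP with discount factor $\gamma\in(0,1)$ and rewards of finite variance;
- a target policy $\pi$ and a behavior policy $\pi^o$;
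- features $\phi(s)\in\mathbb R^n$, interests $i(s)\ge0$, and trace parameters $\lambda(s)\in[0,1]$.

We always assume that $\pi^o$ induces an irreducible chain and can take every action that $\pi$ takes. Then Assumption 2.1 of [17] holds. We write $H=1/(1-\gamma)$, $|\cdot|$ for the Euclidean norm, and $u_1,\dots,u_n$ for the coordinate vectors.

Let $(S_t,A_t,R_t)$ be generated by $\pi^o$. Put $\rho_t=\pi(A_t\mid S_t)/\pi^o(A_t\mid S_t)$ and $\lambda_t=\lambda(S_t)$. The traces and the increment at a parameter $\theta$ are

$$
\begin{aligned}
F_t&=\gamma\rho_{t-1}F_{t-1}+i(S_t),\\
e_t&=\lambda_t\gamma\rho_{t-1}e_{t-1}+\big(\lambda_t i(S_t)+(1-\lambda_t)F_t\big)\phi(S_t),\\
Y_t(\theta)&=\rho_te_t\big(R_t+\gamma\phi(S_{t+1})^\top\theta-\phi(S_t)^\top\theta\big).
\end{aligned}\tag{2.1}
$$

The chain $(S_t,A_t,e_t,F_t)$ has a unique invariant probability measure $\zeta$. For a function of the transition and the traces that is Lipschitz in the traces, time averages converge in mean to the $\zeta$-expectation, from any initial condition [17, Theorems 2.2–2.3].

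The expected increment is affine: $\bar h(\theta)=\mathbb E_\zeta[Y_0(\theta)]=C\theta+b$. Let $U$ be the range of $C$. By [17, Section 5.1], $U$ is the span of the features of the emphasized states and contains $b$. Moreover, for some $c>0$,

$$x^\top Cx\le-c|x|^2\qquad\text{for all }x\in U.\tag{2.2}$$

The ETD solution $\theta^*$ is the unique zero of $\bar h$ in $U$. We call the problem *nonsingular* if $U=\mathbb R^n$, which is Assumption 2.2 of [17], and *singular* otherwise.

### 2.2 The Truncated Algorithm and Its Mean ODE

Let $B$ be the closed unit ball and $\Pi_B$ the projection onto it. With this normalization, the condition on the radius in [17, Lemma 2.1] reads $|b|<c$. We study the second variant of [17], given there as Eq. (3.4):

$$\theta_{t+1}=\Pi_B\big(\theta_t+\alpha_t\psi_K(Y_t(\theta_t))\big).\tag{2.3}$$

Except in Theorem 3.5, $\psi_K$ is one of the two truncations suggested in [17]:

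- *componentwise* truncation, the projection onto $[-K,K]^n$;
- *radial* truncation, the projection onto $\{|x|\le K\}$. In the notation of [17] this has level $K/\sqrt n$.

We call deterministic stepsizes $\alpha_t>0$ *admissible* if they satisfy [17, Assumption 3.1]. This means that $\alpha_t\to0$, $\sum_t\alpha_t=\infty$, and $\max_{j\le m_t}|\alpha_{t+j}/\alpha_t-1|\to0$ for some $m_t\to\infty$. Put $\tau_{k,t}=\sum_{j=k}^{t-1}\alpha_j$.

The mean field of (2.3) is

$$\bar h_K(\theta)=\mathbb E_\zeta[\psi_K(Y_0(\theta))]=\lim_{t\to\infty}\frac1t\sum_{k<t}\mathbb E[\psi_K(Y_k(\theta))],\tag{2.4}$$

and its mean ODE is

$$\dot\theta=\bar h_K(\theta)+z,\qquad z\in-\mathcal N_B(\theta),\tag{2.5}$$

where $\mathcal N_B$ is the normal cone. The field $\bar h_K$ is Lipschitz [17, Section 4.2.2] and the normal cone is monotone. Hence (2.5) has a unique solution $\Theta(\tau;\theta)$ from each $\theta\in B$, and it is continuous in $(\tau,\theta)$.

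**Proposition 2.1** ([17, Section 4.2.2 and Remark 3.1], using [8, Theorems 8.2.2–8.2.3]). *For any problem, singular or not, and any $T>0$, the following hold.*

*(i) For admissible stepsizes, $\max\{|\theta_t-\Theta(\tau_{k,t};\theta_k)|:t\ge k,\ \tau_{k,t}\le T\}\to0$ in probability as $k\to\infty$.*

*(ii) For a constant stepsize $\alpha$, $\max_{t\le T/\alpha}|\theta_t-\Theta(\alpha t;\theta_0)|\to0$ in probability as $\alpha\to0$.*

The cited results say that every weak limit of the interpolated iterates solves (2.5). Uniqueness of solutions gives the form above.

The conclusion of [17, Theorem 3.3] is the following property.

> $(\mathrm P_\delta)$ For admissible stepsizes, there are $T_k\to\infty$ such that, with probability tending to one, $|\theta_t-\theta^*|\le\delta$ for all $t\ge k$ with $\tau_{k,t}\le T_k$.

We will refute it with the following test.

**Lemma 2.1.** *Let $\theta^*=0$ and $\delta<1$. If some vector $w$ satisfies $w^\top\bar h_K(\theta)>0$ for all $|\theta|\le\delta$, then $(\mathrm P_\delta)$ fails.*

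*Proof.* The function $w^\top\bar h_K$ has a positive lower bound on a ball of some radius $\delta'\in(\delta,1)$. Every solution of (2.5) therefore leaves that ball within a fixed time. Now apply Proposition 2.1(i). ∎

## 3 Results for Constrained ETD(λ) with Truncated Increments

### 3.1 The Truncation Level for Nonsingular Problems

Fix $n$, $\gamma$, and a number $\bar\rho>1/\gamma$. (If $\gamma\bar\rho<1$, the traces are bounded.) Put

$$p=1/\bar\rho,\qquad q=\gamma\bar\rho,\qquad \nu=\frac{\ln q}{\ln(1/\gamma)},\qquad c_0=\frac{1-p}{2^{15}n^2}.$$

Call a problem *normalized* if $|\phi(s)|\le1$, $i(s)\le1$, $|R_t|\le2$ and $\rho_t\le\bar\rho$. Let $\mathcal P(c)$ be the class of normalized nonsingular problems that satisfy (2.2) and $|b|<c$. All hypotheses of [17] hold in this class. Define

$$K^+(t)=\frac{8\bar\rho q}{q-1}\Big(\frac{8H}{t}\Big)^{\nu},\qquad K^-(t)=\frac1{256\,q\sqrt n}\Big(\frac{c_0H}{t}\Big)^{\nu}.$$

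The three theorems of this subsection hold for both truncations.

**Theorem 3.1** (a sufficient level). *Consider a problem in $\mathcal P(c)$. Let $\delta\in(0,1]$ and $K\ge K^+(c\delta)$. Then (2.5) has a unique equilibrium $\theta_K$, which attracts all solutions exponentially and satisfies $|\theta_K-\theta^*|<\delta$. For admissible stepsizes, $\theta_t\to\theta_K$ in probability and $(\mathrm P_\delta)$ holds.*

In particular, the iterates converge for all $K\ge K^+(c)$. Below a level of the same order, the hypotheses of [17] do not restrict the dynamics.

**Theorem 3.2** (arbitrary dynamics below that level). *Let $\gamma\ge1/2$ and $0<c\le c_0H/4$, and let $f:\mathbb R^n\to\mathbb R^n$ be any polynomial map. There are a constant $a>0$ and a problem in $\mathcal P(c)$, with $\lambda\equiv0$, $i\equiv1$ and all mean rewards zero, such that*

$$\bar h_K(\theta)=aKf(\theta)\qquad\text{for all }\theta\in B\text{ and all }0<K\le K^-(c).$$

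In this problem the true value function is zero and $\theta^*=0$. The range of levels does not depend on $f$, and within that range, raising $K$ only speeds up the same flow. For example, $f$ can be the Lorenz system, scaled so that a trapping region lies inside $B$. By Proposition 2.1(ii), the iterates with a small constant stepsize then follow Lorenz trajectories.

Let $K^*(c,\delta)$ be the supremum of the levels at which $(\mathrm P_\delta)$ fails for some problem in $\mathcal P(c)$. This is the worst-case value of the level $K_\delta$ of [17].

**Theorem 3.3** (the worst-case level). *For $\gamma\ge1/2$, $0<c\le c_0/2$ and $\delta\in(0,1)$,*

$$K^-(c\delta)\le K^*(c,\delta)\le K^+(c\delta).$$

*Thus $K^*(c,\delta)$ is of exact order $(c\delta)^{-\nu}$ for fixed $n,\gamma,\bar\rho$. For fixed $n,\bar\rho,c,\delta$, we have $\ln K^*(c,\delta)\sim H\ln H\cdot\ln\bar\rho$ as $\gamma\to1$.*

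### 3.2 Singular Problems

Let $n=2d$. We use the orthonormal basis

$$\mathbf a_j=\frac{u_{2j-1}+2u_{2j}}{\sqrt5},\qquad \mathbf n_j=\frac{2u_{2j-1}-u_{2j}}{\sqrt5},\qquad j=1,\dots,d,$$

and write $\theta=\sum_j(x_j\mathbf n_j+y_j\mathbf a_j)$. In the problems below all mean rewards are zero, and the untruncated mean ODE is $\dot x=0$, $\dot y=-cy$ for some $c>0$. Hence $U=\{x=0\}$, $\theta^*=0$, and the solutions of $C\theta+b=0$ form the subspace $\{y=0\}$.

We say that such a problem *realizes* a map $g:\mathbb R^d\to\mathbb R^d$ on an unbounded set $\mathcal K$ of levels if the following holds. For componentwise truncation and every $K\in\mathcal K$, the equation $\dot\theta=\bar h_K(\theta)$ on $B$ is

$$\dot x=\kappa_K\,g(x),\qquad \dot y=-cy+\kappa'_K\,g(x),\tag{3.1}$$

where $\kappa_K>0$, and $\kappa_K,\kappa'_K\to0$ as $K\to\infty$ in $\mathcal K$. An *exponential sum* is a finite sum of functions $\beta\exp(z^\top x)$ with $\beta\in\mathbb R$ and $z\in\mathbb R^d$.

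**Theorem 3.4** (arbitrary dynamics at arbitrarily large levels).

*(i) If the components of $g$ are exponential sums, then some on-policy problem realizes $g$ on a half-line $[K_0,\infty)$. Its rewards have exponential tails.*

*(ii) If $g$ is a polynomial map and $\epsilon>0$, then some normalized off-policy problem realizes $g$ on a union of intervals of logarithmic density at least $1-\epsilon$.*

**Remark 3.1** (on the dynamics in Theorem 3.4). Start at $\theta^*=0$ and suppose the orbit of $g$ stays in $\{|x|\le1/2\}$. Then $|y|\le|\kappa_K'|\max_{|x|\le1}|g(x)|/c$. For large $K$ the constraint is therefore inactive, and $x$ follows the orbit exactly.

Part (i) also covers every polynomial map $f$, through the logarithmic coordinates used for Lotka–Volterra systems [2]. Put $\chi_j=3(\exp(x_j)-1)$ and $g_j(x)=\frac13\exp(-x_j)f_j(\chi)$. Each $g_j$ is an exponential sum, (3.1) gives $\dot\chi=\kappa_Kf(\chi)$, and $|\chi|\le1$ implies $|x|\le1/2$. ∎

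On the same problems, radial truncation started at $\theta^*$ converges to a point for all large $K$ (Remark 4.1). The next theorem identifies the property that separates the two truncations. Its implication (a) ⇒ (b) is due to Yu.

**Theorem 3.5** (necessity of the direction condition). *Let $\psi:\mathbb R^n\to\mathbb R^n$ be bounded and Lipschitz, with $\|\psi(x)\|_\infty\le\|x\|_\infty$ for all $x$ and $\psi(x)=x$ for $\|x\|_\infty\le1$. Put $\psi_K(x)=K\psi(x/K)$. The following are equivalent.*

*(a) For every $x$, $\psi(x)$ is a scalar multiple of $x$.*

*(b) For every problem with $|b|<c$, started from a state of positive interest with $\theta_0,e_0\in U$, and for every $\delta>0$, property $(\mathrm P_\delta)$ holds for all sufficiently large $K$.*

### 3.3 Almost Sure Nonconvergence of the Iterates

The ODE (2.5) always has an equilibrium, so its form alone does not exclude convergence of the iterates. The next theorem does.

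**Theorem 3.6** (nonconvergence). *In each of the following cases, for every admissible stepsize sequence and every $\theta_0\in B$, including $\theta_0=\theta^*$, the sequence $\{\theta_t\}$ converges with probability zero. The state and traces are initialized as in Section 4.*

*(i) The problem of Theorem 3.2 for $n=2$ and $f(\theta)=(\frac14-|\theta|^2)\theta+(-\theta_2,\theta_1)$, with either truncation and any $K\le K^-(c)$.*

*(ii) A singular on-policy problem with 17 states and 4 features, with componentwise truncation and any $K\ge2$.*

## 4 Proofs for Section 3

### 4.1 Proof of Theorem 3.1

Put $W=\rho_0|e_0|$ and

$$\Lambda_K=\mathbb E_\zeta\big[W(|R_0|+2)\,\mathbb 1\big(W(|R_0|+2)>K\big)\big].$$

**Proposition 4.1.** *Consider a nonsingular problem with $|\phi|\le1$ and $|b|<c$. If $\Lambda_K<c$, then (2.5) has a unique equilibrium $\theta_K$. It attracts all solutions at rate $c-\Lambda_K$, and $|\theta_K-\theta^*|\le\Lambda_K/c$.*

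*Proof.* On $B$ we have $|Y_0(\theta)|\le W(|R_0|+2)$, and $Y_0$ is $2W$-Lipschitz. Each truncation is the projection onto a convex set that contains $\{|x|\le K\}$. So the map $x\mapsto x-\psi_K(x)$ is nonexpansive and vanishes on that ball. Consequently, on $B$, the function $\bar h_K-\bar h$ is bounded by $\Lambda_K$ and is $\Lambda_K$-Lipschitz. By (2.2),

$$\langle\theta-\theta',\bar h_K(\theta)-\bar h_K(\theta')\rangle\le-(c-\Lambda_K)|\theta-\theta'|^2,\qquad\theta,\theta'\in B.$$

Since the normal cone is monotone, the flow of (2.5) contracts distances at rate $c-\Lambda_K$. It therefore has a unique equilibrium $\theta_K$.

We have $\bar h_K(\theta_K)\in\mathcal N_B(\theta_K)$, and $\theta^*\in B$ because $|\theta^*|\le|b|/c$. Hence

$$0\ge\langle\bar h_K(\theta_K),\theta^*-\theta_K\rangle\ge c|\theta_K-\theta^*|^2-\Lambda_K|\theta_K-\theta^*|.\qquad∎$$

*Proof of Theorem 3.1.* To bound $\Lambda_K$, start the traces at $e_0=0$, $F_0=0$. Induction in (2.1) gives $|e_t|\le F_t$ for any function $\lambda$, so

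$$\rho_t|e_t|\le\sum_{k=0}^{t-1}\gamma^k\rho_t\rho_{t-1}\cdots\rho_{t-k}.$$

The $k$th term is at most $\bar\rho q^k$ and has expectation $\gamma^k$. In particular, $c\le2\,\mathbb E_\zeta W\le2H$.

For any $m$, the terms with $k<m$ add up to at most $r_m=\bar\rho q^m/(q-1)$. The remaining terms have total expectation at most $H\gamma^m$. Averaging over $t$ gives $\mathbb E_\zeta(W-r_m)^+\le H\gamma^m$. Since $|R_0|\le2$ and $W\mathbb 1(W>2r_m)\le2(W-r_m)^+$, we obtain

$$\Lambda_K\le8H\gamma^m\qquad\text{whenever }K\ge8r_m.$$

Let $m\ge1$ be the smallest integer with $8H\gamma^m<c\delta$. As $q=\gamma^{-\nu}$, we have $q^m\le q\,(8H/(c\delta))^\nu$, that is, $8r_m\le K^+(c\delta)$. Thus $\Lambda_K<c\delta$ and Proposition 4.1 applies.

The attraction to $\theta_K$ is uniform on $B$, so Proposition 2.1(i) gives $\theta_t\to\theta_K$ in probability. It also gives the statement in $(\mathrm P_\delta)$ with any fixed $T$ in place of $T_k$, and hence for some $T_k\to\infty$. ∎

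**Remark 4.1** (on radial truncation in singular problems). If $\theta_0\in U$ and all $e_t\in U$, radial truncation keeps the iterates in $U$. The proof of Proposition 4.1 can then be carried out in $U$, with $2\max_s|\phi(s)|$ in place of 2. Since $\Lambda_K\to0$ by integrability, the iterates converge in probability to a point for all large $K$. ∎

### 4.2 Proofs of Theorems 3.2 and 3.3

#### 4.2.1 Representing Polynomials by Truncated Noise

Let $\operatorname{clip}$ denote the projection of $\mathbb R$ onto $[-1,1]$, and put $\eta=\gamma/(8\sqrt n)$. In the next lemma the right-hand side of (4.1) does not depend on $\tau$. This will make the mean field insensitive to the size of the trace.

**Lemma 4.1.** *Let $f:\mathbb R^n\to\mathbb R^n$ be a polynomial map. There are a constant $a_f>0$, a random label $\omega=(j,\sigma,z,k)$ with finitely many values, and a random reward $R\in[-2,2]$ such that:*

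*(i) $j$ is uniform on $\{1,\dots,n\}$, $\sigma\in\{\pm1\}$, and $z\in[2\eta,4\eta]^n$, so that $|z|\le\gamma/2$;*

*(ii) given $\omega$, the reward has mean zero, and each of the events $R\ge1$ and $R\le-1$ has probability at least $1/8$;*

*(iii) for all $|\theta|\le1$ and $0<\tau\le1/2$,*

$$\mathbb E\Big[\sigma u_j\operatorname{clip}\Big(\frac{R+z^\top\theta}{\tau}\Big)\Big]=a_ff(\theta).\tag{4.1}$$

*For the constant map $f=u_1$ one can take $a_f=1/(3n)$.*

*Proof.* The law of $R$ given $\omega$ depends only on the integer $k\ge0$.

- For $k=0$, let $R=1$ with probability $2/3$ and $R=-2$ otherwise.
- For $k\ge1$, let $V$ have distribution function $((1+t)/2)^k$ on $[-1,1]$. With probability $1/2$ let $R=-V$. Otherwise let $R\in\{\pm2\}$, with conditional mean $\mathbb EV$.

These laws satisfy (ii). On $(-1,1)$, the function $G_k(t)=\mathbb E\operatorname{sgn}(R+t)$ is a polynomial of degree $k$. Its leading coefficient is $\ell_0=1/3$ for $k=0$ and $\ell_k=2^{-k}$ for $k\ge1$. Since $\operatorname{clip}(t/\tau)=\frac1{2\tau}\int_{-\tau}^\tau\operatorname{sgn}(t+r)\,dr$, we have

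$$G_{k,\tau}(t):=\mathbb E\operatorname{clip}\Big(\frac{R+t}\tau\Big)=\frac1{2\tau}\int_{-\tau}^{\tau}G_k(t+r)\,dr.$$

For $|t|\le1/2$ and $\tau\le1/2$, this is again a polynomial in $t$ of degree $k$ with leading coefficient $\ell_k$.

Consider a monomial $\beta\,\theta_{j_1}\cdots\theta_{j_k}$ of the component $f_j$, where indices may repeat. Draw independent fair signs $\varepsilon_1,\dots,\varepsilon_k$, and set

$$\sigma=\operatorname{sgn}(\beta)\,\varepsilon_1\cdots\varepsilon_k,\qquad z=3\eta(1,\dots,1)+\frac\eta k\sum_{l=1}^k\varepsilon_lu_{j_l}.$$

For $k=0$, omit the sum and read $(\eta/k)^k$ below as 1. Expand $G_{k,\tau}(z^\top\theta)$ in the signs. After multiplication by $\varepsilon_1\cdots\varepsilon_k$, a term has nonzero expectation only if it contains every $\varepsilon_l$. Such terms come only from the leading power. Therefore

$$\mathbb E\big[\sigma G_{k,\tau}(z^\top\theta)\big]=\operatorname{sgn}(\beta)\,\ell_k\,k!\,(\eta/k)^k\,\theta_{j_1}\cdots\theta_{j_k}.$$

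Select this monomial with probability $a_f|\beta|/(\ell_kk!(\eta/k)^k)$. Take $a_f$ small enough that the monomials of each $f_j$ have total probability at most $1/n$. Split the remaining probability for that $j$ equally between the two labels $(j,\pm1,3\eta(1,\dots,1),0)$, whose contributions cancel. This proves (i) and (iii). For $f=u_1$ the only requirement is $3a_f\le1/n$. ∎

#### 4.2.2 Proof of Theorem 3.2

We use two actions, *advance* and *quit*. The target policy always advances, and quitting leads to the initial state. At a *contested* state the behavior policy advances with probability $p$, so that $\rho_t=\bar\rho$ on advancing and $\rho_t=0$ on quitting. At all other states the behavior policy advances and $\rho_t=1$. Features and rewards that we do not specify are zero.

*The problem.* Let $J=\lceil H/3\rceil$, and let $m$ be the largest integer with $c_0H\gamma^m\ge c$. Since $\gamma\ge1/2$, we have $J\le H$ and $\gamma^H\ge1/4$. The assumption $c\le c_0H/4$ then gives $m\ge J$. By maximality of $m$, we have $q^{m+1}>(c_0H/c)^\nu$, and so

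$$K^-(c)\le K_m:=\frac{q^m}{256\sqrt n}.\tag{4.2}$$

The MDP begins with a path of $m$ contested states, the first of which is the initial state. The path is followed by $J$ blocks of three steps each, and the last block leads back to the initial state.

In each block, the process moves from an entrance state $\mathsf O$ to a state $\mathsf P_\omega$, with $\omega$ drawn from the law in Lemma 4.1. It then moves to $\mathsf Q_\omega$ and leaves the block. Each block has its own copies of these states. The features are

$$\phi(\mathsf P_\omega)=\sigma\eta u_j,\qquad\phi(\mathsf Q_\omega)=w:=(z+\sigma\eta u_j)/\gamma.$$

All coordinates of $w$ lie in $[\eta/\gamma,5\eta/\gamma]$, so $|w|\le5/8$. The reward on leaving $\mathsf P_\omega$ is the reward $R$ of Lemma 4.1. The reward on leaving $\mathsf Q_\omega$ is $\pm2$ with equal probabilities. Let $\lambda\equiv0$ and $i\equiv1$, and start at the initial state with $F_0=1$, $e_0=0$. The problem is normalized, and $b=0$ because all mean rewards vanish.

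The mean return time to the initial state is

$$L=\sum_{k<m}p^k+3Jp^m\le\frac4{1-p},$$

where we used $Jp^m\le mp^m\le\sum_{k<m}p^k$. The $\mathsf P$-states have total stationary probability $Jp^m/L$. Passing the contested path makes $F_t\ge q^m$. Since $3(J-1)<H$, at every visit to a $\mathsf P$-state we have

$$F_t\ge q^m\gamma^{H+1}\ge q^m/8.\tag{4.3}$$

*The truncated field.* Let $K\le K_m$. As $\eta\ge1/(16\sqrt n)$, (4.3) shows that $\tau:=K/(\eta F_t)\le1/2$ at each $\mathsf P$-state. There $Y_t(\theta)=F_t\sigma\eta u_j(R+z^\top\theta)$ lies on a coordinate axis, so both truncations give

$$\psi_K(Y_t(\theta))=K\sigma u_j\operatorname{clip}\big((R+z^\top\theta)/\tau\big).\tag{4.4}$$

The value of $F_t$ is determined before $\omega$ is drawn. By (4.1), the mean of (4.4), given the history before that draw, is $Ka_ff(\theta)$.

At the next step, $Y_{t+1}(\theta)=F_{t+1}w(\pm2-w^\top\theta)$ with $F_{t+1}\ge\gamma F_t$. Every coordinate has the sign of the reward and magnitude at least $\eta F_t\ge K$. The truncated increment is thus $\pm K(1,\dots,1)$ or $\pm Kw/|w|$, and its mean is zero. At all other states $e_t=0$. By (2.4),

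$$\bar h_K(\theta)=\frac{Jp^m}{L}\,a_fKf(\theta),\qquad\theta\in B,\quad K\le K_m.\tag{4.5}$$

*The untruncated matrix.* Put $v=\phi(\mathsf P_\omega)^\top\theta$ and $v'=w^\top\theta$. One block contributes to $-\theta^\top C\theta$ the amount

$$F_tv(v-\gamma v')+F_{t+1}v'^2\ge F_t\big(v^2-\gamma vv'+\gamma v'^2\big)\ge\tfrac34F_tv^2.$$

Since $j$ is uniform, $\mathbb Ev^2=\eta^2|\theta|^2/n\ge|\theta|^2/(256n^2)$. Using (4.3) and $pq=\gamma$, we get

$$-\theta^\top C\theta\ge\frac{Jp^m}L\cdot\frac34\cdot\frac{q^m}8\cdot\frac{|\theta|^2}{256n^2}\ge c_0H\gamma^m|\theta|^2\ge c|\theta|^2.$$

So the problem belongs to $\mathcal P(c)$. Together with (4.2) and (4.5), this proves the theorem. ∎

#### 4.2.3 Proof of Theorem 3.3

The upper bound is Theorem 3.1. For the lower bound, take the preceding problem with $f=u_1$, $a_f=1/(3n)$, and $c\delta$ in place of $c$. This is allowed because $c\delta\le c_0/2\le c_0H/4$. Let $K=K_m\ge K^-(c\delta)$.

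We now raise the margin to $c$. Redirect every transition into the initial state through two new uncontested steps. The first visits a state with zero feature. The second visits one of $n$ equally likely states, with features $ru_1,\dots,ru_n$. All new states have unit interest, $\lambda=0$, and zero rewards. Now $L\le6/(1-p)$, and (4.3) still holds.

Let $M$ be the long-run average of $F_t$ times the indicator of the $n$ states with features $ru_j$. It does not depend on $r$, and $M\ge1/L$. The new states add $-(r^2M/n)\theta$ to $\bar h(\theta)$. Choose $r$ so that $r^2M/n=c$; then $r^2\le cnL\le1$. The blocks still contribute a nonnegative amount to $-\theta^\top C\theta$, so the new problem lies in $\mathcal P(c)$.

The increments at the new states lie on coordinate axes, and truncation only shortens them. They therefore change the first coordinate of $\bar h_K(\theta)$ by at most $c|\theta|$. By the calculation that gave (4.5), the blocks contribute to that coordinate

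$$\frac{Jp^m}{L}\cdot\frac{K_m}{3n}\ge\frac{(1-p)H\gamma^m}{13824\,n^{3/2}}\ge2c_0H\gamma^m\ge2c\delta.$$

Hence $u_1^\top\bar h_K(\theta)\ge c\delta$ for $|\theta|\le\delta$, and $(\mathrm P_\delta)$ fails by Lemma 2.1. The last assertion of the theorem follows from the two bounds, because $\nu\sim H\ln\bar\rho$ as $\gamma\to1$. ∎

### 4.3 Proofs of Theorems 3.4 and 3.5

For exponential noise, the effect of truncation has the same shape at every level.

**Lemma 4.2.** *Let $R+1$ be exponentially distributed with mean one. Let $\psi_K$ be bounded and continuous, and equal to the identity on $\{|x|\le K\}$. If $|v|\le1$ and $|t_0|+1\le K$, then*

$$\mathbb E\,\psi_K\big((R+t_0)v\big)=t_0v+\exp(t_0-1)\,\Delta_K(v),\qquad\Delta_K(v):=\int_0^\infty\big(\psi_K(tv)-tv\big)\exp(-t)\,dt.$$

*Proof.* The variable $R+t_0$ has mean $t_0$ and density $\exp(t_0-1-t)$ on $[t_0-1,\infty)$. The difference $\psi_K(tv)-tv$ vanishes for $t$ between $t_0-1$ and $0$. ∎

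The two problems in Theorem 3.4 share the following structure. The initial state $\mathsf O$ has zero feature, unit interest and $\lambda=0$, so $e_t=0$ at each visit to it. We start there with $F_0=1$, $e_0=0$. From $\mathsf O$ the process moves to a state $\mathsf P_\omega$ with a random label $\omega$, unit interest, and feature $\sigma\mathbf a_j$. All remaining states have zero interest, and all states except $\mathsf O$ have $\lambda=1$.

Thus $e_t=\sigma\mathbf a_j$ at $\mathsf P_\omega$, and the trace is multiplied by $\gamma\rho_t$ at each further step until the return to $\mathsf O$. The cycles between returns are independent and identically distributed. So $\bar h_K$ is the expected sum of the truncated increments in one cycle, divided by the mean cycle length $L$, and likewise for $\bar h$. For $z\in\mathbb R^d$ we write $Nz=\sum_jz_j\mathbf n_j$.

*Proof of Theorem 3.4(i).* For each term $\beta\exp(z^\top x)$ of $g_j$, give the label $\omega=(j,\sigma,z)$ with $\sigma=\operatorname{sgn}\beta$ the probability $a|\beta|$, where $a>0$ is small. Put any remaining probability on pairs of equally likely labels $(j,\pm1,0)$, so that $j$ is uniform. Then $\mathbb E[\sigma u_j\exp(z^\top x)]=ag(x)$.

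A cycle is $\mathsf O\to\mathsf P_\omega\to\mathsf Q_\omega\to\mathsf O$, with no contested states and $\phi(\mathsf Q_\omega)=-Nz$. The only nonzero reward is received on leaving $\mathsf Q_\omega$, and it has the law in Lemma 4.2. The increments at $\mathsf P_\omega$ and $\mathsf Q_\omega$ are

$$-(y_j+\gamma\sigma z^\top x)\,\mathbf a_j\qquad\text{and}\qquad\gamma\sigma(R+z^\top x)\,\mathbf a_j.\tag{4.6}$$

Without truncation their sum has conditional mean $-y_j\mathbf a_j$. This gives the required untruncated ODE, with $c=1/(3d)$.

Let $K\ge K_0:=1+\max|z|$. The first increment in (4.6) is then never truncated on $B$. By Lemma 4.2 and the oddness of $\psi_K$, the truncated sum has conditional mean

$$-y_j\mathbf a_j+\sigma\exp(z^\top x-1)\,\Delta_K(\gamma\mathbf a_j).$$

For $r>0$ we have $\int_0^\infty(rt-K)^+\exp(-t)\,dt=r\exp(-K/r)$. With $\mu=\exp(-\sqrt5K/(2\gamma))$, this gives

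$$\Delta_K(\gamma\mathbf a_j)=-\frac\gamma{\sqrt5}\big(\mu^2u_{2j-1}+2\mu u_{2j}\big)=\frac{2\gamma}5(\mu-\mu^2)\,\mathbf n_j-\frac\gamma5(4\mu+\mu^2)\,\mathbf a_j.$$

Average over $\omega$ and divide by $L=3$. We obtain (3.1) with

$$\kappa_K=\frac{2\gamma a}{15\exp(1)}(\mu-\mu^2)>0,\qquad\kappa_K'=-\frac{\gamma a}{15\exp(1)}(4\mu+\mu^2).\qquad∎$$

*Proof of Theorem 3.4(ii).* Take $\omega$, $R$ and $a_g$ from Lemma 4.1, applied to $g$ in dimension $d$. After $\mathsf P_\omega$, place a path of $\ell$ contested states with zero features, with one copy of the path for each label. Advancing from its last state leads either back to its first state or to a state $\mathsf T_\omega$, each with probability $1/2$.

The cycle ends with $\mathsf T_\omega\to\mathsf Q_\omega\to\mathsf O$, where $\phi(\mathsf T_\omega)=0$ and $\phi(\mathsf Q_\omega)=Nz/\gamma$. The rewards on these two steps are $R$ and a fair $\pm2$, respectively. This problem is normalized.

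The increment at $\mathsf P_\omega$ is $-y_j\mathbf a_j$, which is not truncated if $K\ge1$. The increments at contested states are zero. With probability $(p^\ell/2)^h$, a cycle reaches $\mathsf T_\omega$ after exactly $h\ge1$ traversals of the path. Writing $X_h=\gamma q^{h\ell}$, the last two increments are then

$$X_h\sigma(R+z^\top x)\,\mathbf a_j\qquad\text{and}\qquad\gamma X_h\sigma(\pm2-z^\top x/\gamma)\,\mathbf a_j.\tag{4.7}$$

Their means cancel, so the untruncated ODE has the required form, with $c=1/(dL)$. If $K\ge3X_h$, neither increment is truncated and their means still cancel.

Suppose instead that $K\le\gamma X_h/5$. In the second increment both nonzero coordinates are saturated, so its truncation has mean zero. In the first, each of the two nonzero coordinates becomes $K\sigma\operatorname{clip}((R+z^\top x)/\tau)$, with $\tau=\sqrt5K/X_h$ or half of that. Both values of $\tau$ are below $1/2$. By (4.1), the mean of this truncated increment is

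$$Ka_g\sum_jg_j(x)(u_{2j-1}+u_{2j})=\frac{Ka_g}{\sqrt5}\sum_jg_j(x)(\mathbf n_j+3\mathbf a_j).$$

Let $\mathcal K=[1,\infty)\cap\bigcup_{h\ge1}[3X_h,\gamma X_{h+1}/5]$. For $K$ in the $h$th interval, each number of traversals falls under one of the two cases above. Thus (3.1) holds with

$$\kappa_K=\frac{Ka_g}{\sqrt5L}\sum_{h'>h}(p^\ell/2)^{h'},\qquad\kappa'_K=3\kappa_K.$$

Since $K\le q^{(h+1)\ell}$ and $pq<1$, both constants are $O(2^{-h})$. For large $\ell$, the logarithmic density of $\mathcal K$ is $1-\ln(15/\gamma)/(\ell\ln q)$, which exceeds $1-\epsilon$. ∎

*Proof of Theorem 3.5.* Under (a), the iterates remain in $U$. This is the only use made of the direction condition in the corresponding argument of [17, Section 5.1], which then gives (b).

Suppose (a) fails. There are then a unit vector $v$ and a vector $w\perp v$ such that the bounded continuous function $t\mapsto w^\top\psi(tv)$ is not identically zero on $(0,\infty)$.

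Take one state and one action, with $\lambda=0$, $i=1$, feature $v/H$, and the reward of Lemma 4.2. Start with $F_0=H$ and $e_0=v$. Then $e_t\equiv v$ and $Y_t(\theta)=(R_t-v^\top\theta/H^2)v$. Hence $U=\mathbb Rv$, $b=0$ and $\theta^*=0$. For $K\ge2$ and $\theta\in B$, Lemma 4.2 gives

$$w^\top\bar h_K(\theta)=\exp\big(-1-v^\top\theta/H^2\big)\,K^2\int_0^\infty w^\top\psi(tv)\exp(-Kt)\,dt.$$

The integral is the Laplace transform of a nonzero bounded function. It is analytic in $K>0$ and not identically zero, so its zeros are isolated. At every other $K\ge2$, Lemma 2.1 applies with $w$ or $-w$. So $(\mathrm P_\delta)$ fails at those levels for all $\delta<1$, and (b) is false. ∎

### 4.4 Proof of Theorem 3.6

We need the fact that noise prevents convergence to a repelling point. Results of this kind go back to Pemantle [11]. We prove a version that covers all admissible stepsizes.

**Lemma 4.3.** *Let $X_t\in\mathbb R^d$ and $I_t\in\{0,1\}$ be adapted to a filtration $\{\mathcal G_t\}$. Let $\xi_t$ be $\mathcal G_{t+1}$-measurable and uniformly bounded, with $\mathbb E[\xi_t\mid\mathcal G_t]=0$. Suppose that for some $\epsilon>0$, some $\ell\ge1$ and all $t$,*

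$$\mathbb E[\xi_t\xi_t^\top\mid\mathcal G_t]\succeq\epsilon I_t\,\mathrm{Id},\qquad\mathbb E[I_t+\dots+I_{t+\ell-1}\mid\mathcal G_t]\ge\epsilon.$$

*Let $\beta_t>0$ be deterministic with $\beta_{t+1}/\beta_t\to1$. Let $D$ be a vector field with $D(0)=0$ and $\langle x,D(x)\rangle\ge0$ near $0$. Then the following event has probability zero: $X_t\to0$, and $X_{t+1}=X_t+\beta_t(I_tD(X_t)+\xi_t)$ for all large $t$.*

*Proof.* Put $v_t=X_t/|X_t|$, with $v_t=u_1$ if $X_t=0$. Let $Z_{k,T}=\sum_{t=k}^{T-1}\beta_tv_t^\top\xi_t$. On the event in question, for large $t$,

$$|X_{t+1}|\ge v_t^\top X_{t+1}\ge|X_t|+\beta_tv_t^\top\xi_t.$$

So that event is contained in the union over $k_0$ of the events

$$E_{k_0}=\Big\{\limsup_{T\to\infty}Z_{k,T}\le0\ \text{ for all }k\ge k_0\Big\}.$$

Take $k$ so large that, from $k$ on, any $\ell$ consecutive $\beta_t$ differ by a factor of at most 2. Let $T-k$ be a positive multiple of $\ell$. Write $Z=Z_{k,T}$ and $s^2=\sum_{t=k}^{T-1}\beta_t^2$, and let $\mathbb E_k$ denote expectation given $\mathcal G_k$. The constants $c_1,\dots,c_5>0$ below do not depend on $k$ or $T$.

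The hypotheses give $\mathbb E_kZ^2\ge c_1s^2$, and Burkholder's inequality gives $\mathbb E_kZ^4\le c_2s^4$. Since $\mathbb E_kZ=0$, Hölder's inequality yields

$$\mathbb E_kZ^+=\tfrac12\mathbb E_k|Z|\ge\frac{(\mathbb E_kZ^2)^{3/2}}{2(\mathbb E_kZ^4)^{1/2}}\ge c_3s.$$

By the Paley–Zygmund inequality, $\mathbf P(Z\ge c_4s\mid\mathcal G_k)\ge c_5$. As $s\ge\beta_k$, the reverse Fatou lemma gives $\mathbf P(\limsup_TZ_{k,T}>0\mid\mathcal G_k)\ge c_5$. Thus $\mathbf P(E_{k_0}\mid\mathcal G_k)\le1-c_5$ for all large $k$, and Lévy's zero–one law gives $\mathbf P(E_{k_0})=0$. ∎

*Proof of Theorem 3.6.* Apply Proposition 2.1(i) along an almost surely convergent subsequence, for each integer $T$. On the event $\theta_t\to\theta_\infty$ we obtain, almost surely, $\Theta(\tau;\theta_\infty)=\theta_\infty$ for all $\tau$. Hence $\bar h_K(\theta_\infty)$ is a nonnegative multiple of $\theta_\infty$. In each case we show that this forces $\theta_\infty=0$, and then exclude that limit by Lemma 4.3. Note that if $\theta_t\to0$, then $\Pi_B$ is eventually inactive.

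*(i)* The component of $f(\theta)$ perpendicular to $\theta$ has length $|\theta|$, so $\theta_\infty=0$. Also $\langle\theta,f(\theta)\rangle\ge0$ for $|\theta|\le1/2$.

Let $\mathcal G_t$ be generated by $(S_k,A_k,R_k)$ for $k<t$, and let $I_t$ indicate that $S_t$ is a $\mathsf P$-state. Given the action, the next state is random only at block entrances, where the increment is zero. So $\theta_t$, $F_t$ and $I_t$ are $\mathcal G_t$-measurable. By Section 4.2.2,

$$\xi_t=\psi_K(Y_t(\theta_t))-I_tKa_ff(\theta_t)$$

is a bounded martingale difference.

Given $\omega$, the clipped factor in (4.4) takes each of the values $\pm1$ with probability at least $1/8$, by Lemma 4.1(ii). Its conditional variance is therefore at least $1/4$. Since $j$ is uniform, $\mathbb E[\xi_t\xi_t^\top\mid\mathcal G_t]\succeq(K^2/8)I_t\,\mathrm{Id}$. The second hypothesis of Lemma 4.3 holds because the state chain is finite and irreducible. The lemma applies with $X_t=\theta_t$, $\beta_t=\alpha_t$ and $D=Ka_ff$.

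*(ii)* Use the problem of Theorem 3.4(i) with $d=2$ and

$$g(x)=(\sinh x_1-\sinh x_2,\ \sinh x_1+\sinh x_2).$$

It has eight equally likely labels, each with $|z|=1$. So there are 17 states, and $K_0=2$.

For $0<|x|\le1$, the vector $(\sinh x_1,\sinh x_2)$ is within $0.18|x|$ of $x$, so it makes an angle of less than $11^\circ$ with $x$. The vector $g(x)$ is obtained from it by a rotation through $45^\circ$ and a scaling. Hence $g(x)$ is not parallel to $x$, and $\langle x,g(x)\rangle>0$. By (3.1), the limit must have $x=0$, and then also $y=0$.

We apply Lemma 4.3 along cycles. Let $X_t$ be the $x$-component of $\theta_{3t}$, let $\mathcal G_t$ be generated by the first $t$ cycles, and put $\beta_t=\alpha_{3t+2}$ and $I_t=1$. The first increment in (4.6) is not truncated and does not change $x$. So when $\Pi_B$ is inactive,

$$X_{t+1}=X_t+\beta_t\,\sigma u_j\,\varphi\big(\gamma(R+z^\top X_t)\big),\qquad\varphi(r):=\mathbf n_j^\top\psi_K(r\mathbf a_j).$$

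The vector multiplying $\beta_t$ is bounded and has conditional mean $D(X_t)=3\kappa_Kg(X_t)$. Let $\xi_t$ be its deviation from this mean.

We have $\varphi(r)=0$ for $|r|\le K$ and $\varphi(r)=K/\sqrt5$ for $r\ge\sqrt5K$. Given the label, each of these two cases has probability bounded below, uniformly in $|X_t|\le1$. Since $j$ is uniform, the conditional covariance of $\xi_t$ is uniformly positive definite. Lemma 4.3 now excludes $\theta_t\to0$. ∎

## 5 Discussion

### 5.1 Scope of the Examples

The examples are consistent with [17], and they show that its two qualifications are needed. The phrase "for $K$ large enough" hides a level that can be superexponential in the horizon, even when the margin $c$ is fixed. The direction condition for singular problems is necessary. The perturbed algorithm of [17, Eq. (3.7)] has the same mean ODE as (2.3), so Theorems 3.2 and 3.4 apply to it as well.

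In Theorem 3.4, the values of the emphasized states depend only on $y$, and they remain nearly correct for large $K$. The prescribed motion affects the parameter vector and the values extrapolated to other states. It also slows down as $K$ grows.

The singular experiment in [18] uses indicator features. For these, $U$ is a coordinate subspace, which componentwise truncation preserves. This explains why the effect could not appear there.

Our problems are worst-case constructions with specially chosen reward distributions. We do not claim that typical problems need such large levels.

### 5.2 Open Issues

The two bounds in Theorem 3.3 have the same exponent, but different constants inside the power, and $c_0$ depends on $n$. We have not determined the best constants.

For bounded rewards, Theorem 3.4(ii) omits a set of levels of small logarithmic density. We do not know whether exact realization at every large level is possible in that case.

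Our lower bounds concern truncation of the whole increment. The first variant of [17] truncates only the trace and has an affine mean field, so it cannot realize general polynomial fields. Its worst-case level is not determined here.

## References

[1] G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.

[2] L. Brenig. Complete factorisation and analytic solutions of generalized Lotka–Volterra equations. *Physics Letters A*, 133, 1988.

[3] S. Cayci and A. Eryilmaz. Provably robust temporal difference learning for heavy-tailed rewards. *NeurIPS*, 2023.

[4] Z. Guan, T. Xu, and Y. Liang. PER-ETD: A polynomially efficient emphatic temporal difference learning method. *ICLR*, 2022.

[5] A. Hallak, A. Tamar, R. Munos, and S. Mannor. Generalized emphatic temporal difference learning: Bias-variance analysis. *AAAI*, 2016.

[6] R. Jiang, T. Zahavy, Z. Xu, A. White, M. Hessel, C. Blundell, and H. van Hasselt. Emphatic algorithms for deep reinforcement learning. *ICML*, 2021.

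[7] A. Koloskova, H. Hendrikx, and S. U. Stich. Revisiting gradient clipping: Stochastic bias and tight convergence guarantees. *ICML*, 2023.

[8] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

[9] S. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. arXiv:2401.07844.

[10] A. R. Mahmood, H. Yu, M. White, and R. S. Sutton. Emphatic temporal-difference learning. arXiv:1507.01569.

[11] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 1990.

[12] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[13] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3, 1976.

[14] R. S. Sutton, A. R. Mahmood, and M. White. An emphatic approach to the problem of off-policy temporal-difference learning. *JMLR*, 17, 2016.

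[15] J. Wang and S. Zhang. Almost sure convergence of linear temporal difference learning with arbitrary features. arXiv:2409.12135.

[16] H. Yu. On convergence of emphatic temporal-difference learning. *COLT*, 2015. arXiv:1506.02582.

[17] H. Yu. Weak convergence properties of constrained emphatic temporal-difference learning with constant and slowly diminishing stepsize. arXiv:1511.07471. Result numbers refer to the arXiv version.

[18] H. Yu. Some simulation results for emphatic temporal-difference learning algorithms. arXiv:1605.02099.

[19] G. Zames and N. A. Shneydor. Dither in nonlinear systems. *IEEE Transactions on Automatic Control*, 21, 1976.

[20] S. Zhang and S. Whiteson. Truncated emphatic temporal difference methods for prediction and control. *JMLR*, 23, 2022.
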